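# Propositional Dynamic Logic with Parallel Composition — No Finite Set of Structural Rules Is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's parameterized dynamic logic $DL_p$ verifies programs by cyclic symbolic execution. One of its motivations is the expectation that structural rules cannot handle certain parallel programs. We prove this in the propositional setting. By a structural rule we mean any schematic rule, without side conditions, that preserves truth in every Kripke model over an infinite supply of actions. We consider propositional dynamic logic with interleaving, and with synchronous composition in which a step is a nonempty multiset of actions. Neither logic has a complete calculus of finitely many structural rules, even if every step of symbolic execution is an axiom. In the synchronous case the failure occurs for two simple loops in a one-state model, and it persists when programs may be rewritten at any depth by finitely many equations. For programs without tests, the result with rewriting also holds for interleaving, and for synchrony with sets of actions or idle steps. A cyclic rule restores completeness in every case.

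## 1 Introduction

### 1.1 Background and Motivations

A program logic is usually given by finitely many rules that follow the syntax of programs. Propositional dynamic logic (PDL) is the standard example: a few schemata for choice, sequence and iteration prove every valid formula [11]. Each schema inspects a bounded part of a program and treats the rest as metavariables.

Parallel composition has resisted this treatment. Verification methods for it check all pairs of statements for interference [17], transform the program first [9,21], or follow its operational semantics [2]. Zhang's logic $DL_p$ [22] takes the last route. It executes programs symbolically and closes repeating branches by back-links. Structural rules can be added to it by a lifting process.

The case for this design in [22] rests partly on an Esterel program with two loops in parallel, for which suitable structural rules are expected not to exist. The argument given there is informal. It explains why the two loops cannot be verified independently, but leaves open whether more elaborate rules would succeed. This raises a basic question.

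> Can some finite set of structural rules do the work of cyclic symbolic execution on parallel programs?

We show that the answer is negative already for regular programs with a parallel operator. These logics are decidable, and every program is equivalent to a sequential one. The obstruction therefore comes from the form of the rules, and not from computability or expressiveness.

### 1.2 Illustration of Main Idea

Let two threads run in lockstep, and let $c$ be the step in which actions $a$ and $b$ occur together. Suppose that $c$ is the only enabled step. For a prime $p$, the program
$$T_p \;=\; (a^p)^*\parallel \big(b\,;(b^p)^*\big)$$
cannot terminate, because its threads never finish at the same time. Symbolic execution proves $[T_p]\bot$ with $p+1$ steps and one back-link.

A rule that is small compared with $p$ cannot see the whole loop bodies. It sees, for instance, $x^*\parallel(b\,;y^*)$. It must then also be sound when $x$ and $y$ contain other actions, which are executable only together and which shift one thread relative to the other.

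We turn this observation into an incorrect semantics, in which the $b$-thread may gain $N$ steps during any sufficiently long joint run. We choose $N$ divisible by all small numbers but not by $p$, so that $T_p$ can terminate. The main work is to show that each single application of a small rule in this semantics is also an application of that rule in some genuine model. Every derivable formula is then true in the incorrect semantics, and so $[T_p]\bot$ is not derivable.

### 1.3 Main Contributions

Our lower bounds hold for all structural rules whose program patterns have bounded size, with any finite number of premises. They allow as axioms all steps of symbolic execution, and all true statements about sequential or loop-free programs.

- For synchrony with nonempty multisets, such rules are incomplete, even with arbitrary tests and with rewriting by equations of bounded size (Theorem 1).
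- For interleaving with arbitrary tests, such rules are incomplete (Theorem 2). This theorem does not include rewriting.
- Without tests, such rules and rewriting are incomplete for two parallel loops, under interleaving and under every variant of synchrony considered here (Theorem 3).

Section 2 defines the logics. Section 3 defines the proof systems and states the theorems, and Section 4 applies them to $DL_p$. Section 5 gives the proofs, with the combinatorial lemmas proved in Appendix A. Sections 6 and 7 discuss related work and the limits of the results.

## 2 Dynamic Logic with Parallel Composition

### 2.1 Syntax and Semantics

Fix infinite sets of *actions* and of propositional variables $q$. A step of a program is labelled by a *letter*. We consider the following settings.

- **Interleaving.** A letter is an action.
- **Synchrony.** A letter is a nonempty finite multiset of actions, and $d\oplus d'$ is multiset sum (cf. [14]). An action is identified with its singleton.
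- **Variants of synchrony.** Sets and union replace multisets and sum, as in [18], or the empty letter is admitted as an idle step, or both.

**Definition 1 (Programs and Formulas).** With $d$ ranging over letters,
$$\alpha ::= 0\mid 1\mid d\mid \phi?\mid \alpha\cup\alpha\mid \alpha;\alpha\mid \alpha^*\mid \alpha\parallel\alpha,\qquad \phi ::= q\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid[\alpha]\phi .$$

A *label* $\ell$ is a letter or a test. The set $L(\alpha)$ of *traces* consists of words of labels. We put $L(0)=\emptyset$, $L(1)=\{\varepsilon\}$ and $L(\ell)=\{\ell\}$, and interpret choice, sequence and star as for regular expressions.

A trace of $\alpha\parallel\beta$ combines a trace of $\alpha$ with a trace of $\beta$. Under interleaving it is any shuffle of the two. Under synchrony and its variants, their $i$-th letters are combined by $\oplus$, the tests in corresponding gaps are shuffled, and the remainder of the longer trace is appended.

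A *model* $M$ consists of a set of states, a valuation, and an arbitrary relation for each letter. The relation $R(\alpha)$ connects the endpoints of the paths labelled by traces of $\alpha$, where a test is a loop at each state satisfying it. Formulas are evaluated as usual. A formula is *true in $M$* if it holds at every state, and *valid* if it is true in every model.

### 2.2 Program Behaviours

**Transitions.** Call $\alpha$ *final* if $\varepsilon\in L(\alpha)$. Transitions are generated by $\ell\xrightarrow{\ell}1$ and the clauses below. In them $\alpha\xrightarrow{\ell}\alpha'$ is assumed, and the symmetric clauses for $\cup$ and $\parallel$ are understood.

- $\alpha\cup\beta\xrightarrow{\ell}\alpha'$, $\;\alpha;\beta\xrightarrow{\ell}\alpha';\beta$, and $\alpha^*\xrightarrow{\ell}\alpha';\alpha^*$.
- $\beta;\alpha\xrightarrow{\ell}\alpha'$ if $\beta$ is final.
- $\alpha\parallel\beta\xrightarrow{\ell}\alpha'\parallel\beta$ if $\ell$ is a test or the setting is interleaving.
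- In the synchronous settings, for a letter $\ell$: $\;\alpha\parallel\beta\xrightarrow{\ell\oplus d}\alpha'\parallel\beta'$ if $\beta\xrightarrow{d}\beta'$, and $\alpha\parallel\beta\xrightarrow{\ell}\alpha'$ if $\beta$ is final.

By induction on $\alpha$, the programs reachable from $\alpha$ form a finite automaton accepting $L(\alpha)$. So there is a regular expression $U_\alpha$ over labels with $L(U_\alpha)=L(\alpha)$.

**Executions.** An *execution* of $\alpha$ is a finite tree that records how a trace is produced. Choices are resolved and stars are unrolled, so that inner nodes are binary sequential or parallel nodes. Each use of a subterm is an *invocation* of it.

A leaf *precedes* another if their lowest common ancestor is sequential and has the first leaf on its left. Two leaves are *concurrent* if that ancestor is parallel. Under interleaving, a tree produces every ordering of its labels that respects precedence.

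## 3 Structural and Cyclic Proof Systems

### 3.1 Structural Rules and Program Laws

A *schema* is a program or formula that may contain metavariables for programs, formulas and letters. In the synchronous settings, letter metavariables may be combined by $\oplus$. We write $C\theta$ for the instance of $C$ under an instantiation $\theta$.

The *width* of a program schema is its number of nodes, where a test or letter expression counts as one node.

**Definition 2 (Structural Rules and Laws).**

1. A *structural rule* consists of finitely many formula schemata as premises and one as conclusion. For every instance and every model, truth of the premises in the model must imply truth of the conclusion in it.
2. A *law* is an equation between two program schemata without modalities. For every instance and every model, the two sides must denote the same relation.

The width of a rule or law is the largest width of a program schema in it, including those inside tests.

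The axioms and rules of PDL are structural. So are the rules of propositional Hoare logic, with $\{\phi\}\alpha\{\psi\}$ read as $\phi\to[\alpha]\psi$, and the rules $([;])$ and $([\mathit{Gen}])$ lifted in [22]. Laws include distributivity, unrolling of loops, and the synchronous expansion $(d;x)\parallel(d';y)=(d\oplus d');(x\parallel y)$.

**Definition 3 (The Systems $H_k$ and $H_k^+$).** For $k\ge1$ and a model $M$, the system $H_k(M)$ has all structural rules of width at most $k$ and the following axioms.

- **(Step)** For every $\alpha$ and $\phi$,
$$[\alpha]\phi\;\leftrightarrow\;\phi_\alpha\wedge\bigwedge_{\alpha\xrightarrow{\ell}\alpha'}[\ell][\alpha']\phi ,$$
where $\phi_\alpha$ is $\phi$ if $\alpha$ is final, and $\top$ otherwise.
- **(Base)** Every formula true in $M$ in which each program, including those inside tests, is free of $\parallel$ or free of stars.

The system $H_k^+(M)$ has one more rule.

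- **(Rew)** Anywhere in a formula, replace an instance of one side of a law of width at most $k$ by the same instance of the other side.

Derivations in these systems are finite trees.

### 3.2 A Cyclic Rule

Choose a formula $\psi_\beta$ for each program $\beta$ reachable from $\alpha$. The rule
$$\frac{\psi_\beta\to[\ell]\psi_{\beta'}\ \text{ for all }\beta\xrightarrow{\ell}\beta'\qquad\quad \psi_\beta\to\phi\ \text{ for all final }\beta}{\psi_\alpha\to[\alpha]\phi}\quad(\mathit{Cyc})$$
summarizes the cyclic proof that executes each goal $\psi_\beta\to[\beta]\phi$ for one step and links repeated goals back. It is not a structural rule, since its shape depends on the transition graph of $\alpha$.

The next fact follows the standard treatment of automata in PDL [12]. We prove it in Appendix A for comparison with the lower bounds.

**Proposition 1.** In each setting, the axioms and rules of PDL together with (Step) and (Cyc) derive exactly the valid formulas.

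### 3.3 Incompleteness Theorems

Let $a,b$ be distinct actions. Under synchrony, let $M_1$ be a one-state model in which $c=a\oplus b$ is the only letter with a nonempty relation.

**Theorem 1 (Synchrony).** Let $k\ge1$ and let $p>k$ be prime. Under synchrony with nonempty multisets, $[T_p]\bot$ is true in $M_1$ but not derivable in $H_k^+(M_1)$.

**Theorem 2 (Interleaving).** Under interleaving, for every $k\ge1$ there are a finite model $M$ and a test-free program $T$ such that $q\to[T]\neg q$ is true in $M$ but not derivable in $H_k(M)$.

In both theorems, derivations may use arbitrary tests, including tests that contain modalities.

Let $Z_p$ be the model on $\mathbb Z/p\mathbb Z$ in which every letter adds $1$ and $q$ holds only at $0$.

**Theorem 3 (Two Loops without Tests).** Take interleaving, synchrony or any of its variants, and remove tests from the language. Let $k\ge1$ and let $p>k$ be prime. Then
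$$q\to[(a^p)^*\parallel(a^p)^*]\,q$$
is true in $Z_p$ but not derivable in $H_k^+(Z_p)$.

**Corollary 1 (Non-finite Axiomatizability).** In each of the logics of Theorems 1–3, no set of structural rules of bounded width derives all valid formulas, even together with (Step). In particular, no finite set does. For the logics of Theorems 1 and 3, this remains so after adding rewriting by laws of bounded width.

*Proof.* Let $k$ bound the widths. The corresponding theorem gives a true but underivable formula $\psi\to[T]\phi$. The formula $\psi\to[U_T]\phi$ is a (Base) axiom. So the valid formula $[U_T]\phi\to[T]\phi$ is not derivable. ∎

## 4 Case Study: Two Synchronous Loops in $DL_p$

We instantiate $DL_p$ with the test-free synchronous programs, the Boolean constants as basic formulas, no variables, and one configuration $\sigma$. The program behaviours are $(\alpha,\sigma)\longrightarrow(\alpha',\sigma)$ for $\alpha\xrightarrow{c}\alpha'$, and $(\alpha,\sigma)\longrightarrow(\downarrow,\sigma)$ for final $\alpha$. Each program reaches finitely many states, so the finiteness conditions of [22] hold. Lifting a rule attaches the label $\sigma$ to its formulas.

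**Corollary 2.** In this domain, for each prime $p$, the sequent $\cdot\Rightarrow\sigma:[T_p]\bot$ has a cyclic proof with $p+1$ applications of the symbolic-execution rule $([\alpha])$. It has no proof without back-links, even if all structural rules of width less than $p$ are lifted and all laws of width less than $p$ may be used for rewriting.

*Proof.* After $j$ steps, the left thread is final exactly when $j\equiv0\pmod p$, and the right thread exactly when $j\equiv1\pmod p$. So the program is never final, and it has exactly one enabled transition. The programs reached after $1$ and $p+1$ steps are identical. This gives a back-link along which every step is progressive.

Now take a proof without back-links, erase $\sigma$, and read $\downarrow$ as $1$. The rules $([\alpha])$, $(\langle\alpha\rangle)$ and $([\downarrow])$ follow from (Step) and (Base). The remaining primitive rules of $DL_p$ become propositional or trivial. We obtain a derivation in $H^+_{p-1}(M_1)$, contrary to Theorem 1. ∎

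## 5 Incompleteness of the Structural Systems

### 5.1 Pseudo-models and Explanations

Fix a supposed derivation. It mentions finitely many actions, so infinitely many are unused by it and by the target program. We call the unused actions *marks*. The instantiations $\theta$ below contain no marks.

A *pseudo-model* over $M$ assigns a relation $R^\circ(\alpha)$ to each program without marks. *Pseudo-truth* is defined as truth is, with $R^\circ$ in place of $R$. The axiom (Step) is pseudo-true whenever
$$R^\circ(\alpha)=I_\alpha\cup\bigcup_{\alpha\xrightarrow{\ell}\alpha'}R^\circ(\ell)\,;R^\circ(\alpha'),\tag{U}$$
where $I_\alpha$ is the identity if $\alpha$ is final and is empty otherwise.

**Definition 4 (Explanations).** Let $\mathcal C$ be a finite set of program schemata and $\theta$ an instantiation. An *explanation* consists of a genuine model $M'$, a surjection $\pi$ from its states onto those of $M$, and an instantiation $\theta'$ agreeing with $\theta$ on letter metavariables, such that
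$$\pi\big(R_{M'}(C\theta')(s)\big)=R^\circ(C\theta)(\pi(s))\qquad\text{for all }C\in\mathcal C\text{ and all }s .$$
On the left, a test $\Phi?$ written in $C$ is taken to succeed at $s$ exactly when $\Phi\theta$ is pseudo-true at $\pi(s)$.

**Lemma 1.** Suppose that explanations exist for every $\theta$ and every finite set of schemata of width at most $k$. Then structural rules of width at most $k$ preserve pseudo-truth at all states.

*Proof.* Given an instance of a rule, take an explanation for the program schemata in the rule. Pull the valuation of the old variables back along $\pi$. Let $\theta'$ send each formula metavariable $X$ to a new variable that holds at $s$ exactly when $X\theta$ is pseudo-true at $\pi(s)$.

By induction on the formula schemata $\Phi$ in the rule, $\Phi\theta'$ holds at $s$ exactly when $\Phi\theta$ is pseudo-true at $\pi(s)$. The induction hypothesis justifies the convention on tests. If the premises are pseudo-true everywhere, their $\theta'$-instances are true in $M'$, and hence so is that of the conclusion. Surjectivity of $\pi$ finishes the proof. ∎

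For each theorem we build a pseudo-model that falsifies the target and respects all axioms and rules. Where tests occur, $R^\circ$ and pseudo-truth are defined by simultaneous recursion on the syntax.

### 5.2 Proof of Theorem 1

The formula is true in $M_1$, since every trace of $T_p$ ends with the letter $a$ or the letter $b$. Put $N=k!$ and $S=k(k+1)N$.

**The pseudo-model.** Let $n\ge1$ and $u,v\in\{a,b,c\}^*$. Consider factorizations
$$u=u_1\cdots u_r\,u',\qquad v=v_1\cdots v_r\,v'\qquad(r\ge0)$$
in which $u'$ or $v'$ is empty, and each unordered pair $\{u_i,v_i\}$ is either a *match* $\{a,b\}$ or a *slip* $\{a^m,b^{m+N}\}$ with $m\ge n$. If the pairs contain $j$ letters $a$ in total, we call $c^ju'v'$ an *$n$-merge* of $u$ and $v$, with *tail* $u'v'$.

Define $L_n(\alpha)\subseteq\{a,b,c\}^*$ by the clauses for $L(\alpha)$, with three changes.

- Letters other than $a,b,c$ denote $\emptyset$.
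- A test denotes $\{\varepsilon\}$ if it is pseudo-true, and $\emptyset$ otherwise.
- Parallel composition forms all $n$-merges.

These sets decrease as $n$ grows. Without slips, they give the ordinary traces over $\{a,b,c\}$ with their tests evaluated.

Let $R^\circ(\alpha)$ be the identity if $L_n(\alpha)\cap c^*\neq\emptyset$ for every $n$, and empty otherwise.

**The target fails.** Choose $j\ge1$ with $jN\equiv1\pmod p$, and a multiple $m\ge n$ of $p$. The words $a^{jm}$ and $b^{jm+jN}$ are traces of the two threads. With $j$ slips they merge to $c^{jm}$.

**The axioms hold.** A program free of $\parallel$ has no slips, and a star-free program has none once $n$ is large. This gives (Base).

Induction on $\alpha$ gives the following two facts.

1. If $\alpha\xrightarrow{\ell}\alpha'$, then $L_n(\ell)L_n(\alpha')\subseteq L_n(\alpha)$.
2. Each $w\in L_{n+1}(\alpha)$ lies in such a set $L_n(\ell)L_n(\alpha')$, unless $w=\varepsilon$ and $\alpha$ is final.

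The only case not present for ordinary traces is a merge that begins with a slip. There both threads take a joint step, which leaves a slip with $m-1\ge n$. Since $\alpha$ has finitely many transitions and the sets $L_n$ decrease, (U) follows.

**The rules preserve pseudo-truth.** Write $w\approx w'$ if the words become equal when each maximal run of $c$ is shortened to one $c$. In the next lemma, tests in schemata are read as $1$ or $0$ according to their pseudo-truth under $\theta$.

**Lemma 2.** Let $C_1,\dots,C_r$ have width at most $k$, and let $w_i\in L_{n+2S}(C_i\theta)$. There are an instantiation $\theta'$, agreeing with $\theta$ on letter metavariables, and finitely many nonempty words called *windows*, every letter of which contains a mark, with the following properties. The *collapse* of a word replaces each window by $c$.

(a) Each $C_i\theta'$ has a trace made of $a,b,c$ and windows whose collapse is $\approx w_i$.

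(b) Let $D$ be any program schema without marks. If a trace of $D\theta'$ uses only $a,b,c$ and letters of windows, then it is made of $a,b,c$ and whole windows, and its collapse is $\approx$ to a word in $L_n(D\theta)$.

Given $\mathcal C$ and $\theta$, choose $n$ so that $L_n(C\theta)\cap c^*=\emptyset$ for all $C\in\mathcal C$ with $R^\circ(C\theta)=\emptyset$. For every other $C\in\mathcal C$, choose a word in $L_{n+2S}(C\theta)\cap c^*$. Apply Lemma 2, and obtain $M'$ from $M_1$ by also enabling the letters of the windows. By (a) and (b) this is an explanation, so Lemma 1 applies.

It remains to treat (Rew). Write $\alpha\sim\beta$ if for each $n$ there is $n'$ such that every word of $L_{n'}(\alpha)$ is $\approx$ to a word of $L_n(\beta)$, and likewise with $\alpha$ and $\beta$ exchanged. This relation is a congruence. For $\parallel$, the reason is that every $c$ in an input to a merge lies in the tail. Moreover, $\alpha\sim\beta$ implies $R^\circ(\alpha)=R^\circ(\beta)$.

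Let $C=D$ be a law of width at most $k$. With tests evaluated as constants, $C\theta'$ and $D\theta'$ have the same traces for every $\theta'$. To see this, apply the law in a model that is a single path spelling a given trace. Lemma 2(a) for one side and Lemma 2(b) for the other now give $C\theta\sim D\theta$. Hence (Rew) preserves pseudo-truth. ∎

### 5.3 Proof of Theorem 2

An interleaved thread can wait, so the preceding argument does not apply. We use a deeply nested program whose correctness depends on a parity.

**The program.** Let $G_0$ be one directed edge. Let $G_{j+1}$ consist of two branches that share only their source and sink, each branch being two copies of $G_j$ in series. Put $G=G_{k+1}$, and number its vertices $0,\dots,h$ in topological order. Write $E\lhd F$ if the head of edge $E$ is the tail of edge $F$.

Take an action $a_E$ for each edge, and fix an edge $Z$ that does not leave the source. The *blocks* are the programs
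$$B_E=(a_E;a_E)^*\quad(E\ne Z),\qquad B_Z=\big(a_Z;(a_Z;a_Z)^*\big)\cup0 .$$
Let $T$ compose the blocks by $;$ and $\parallel$ in the way that $G$ composes its edges.

**The model.** The states of $M$ are $0$ and a state $\hat E$ for each edge. The variable $q$ holds only at $0$. The transitions are
$$0\xrightarrow{a_E}\hat E\ \text{ and }\ \hat E\xrightarrow{a_F}0\ \text{ for all }E,F,\qquad\qquad \hat F\xrightarrow{a_E}\hat F\ \text{ if }E\lhd F .$$
If $E\lhd F$, then no trace of $T$ has $a_E$ after $a_F$. So a run of $T$ from $0$ uses no transition of the last kind. Its length is odd, and it therefore ends outside $0$. Thus $q\to[T]\neg q$ is true in $M$.

**The pseudo-model.** An edge from $i$ to $j$ is *active* in the phases $i+1,\dots,j$. Every inner vertex $v$ is passed over by an edge $(i,j)$ with $i<v<j$, found in the other outermost branch. Consecutive phases therefore share an active edge. Call two edges *neighbours* if they are active in a common phase. The neighbour graph is connected.

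Build a word $\omega$ of distinct marks by listing three *rounds* for each phase in turn. A round contains one new mark for each active edge. Let $m_E$ be the subword formed by the marks of $E$, and let $E_1$ be the edge that owns the first mark.

Define $L_n(\alpha)$ by the clauses for $L(\alpha)$, except at subterms that are syntactically blocks:
$$\begin{aligned}
L_n(B_{E_1})&=L(B_{E_1})\cup L(B_{E_1})\,a_{E_1}^{2n}\,m_{E_1},\\
L_n(B_Z)&=L(B_Z)\cup\{m_Z\},\\
L_n(B_E)&=L(B_E)\cup L(B_E)\,m_E\qquad\text{for all other }E .
\end{aligned}$$
In executions we treat each $m_E$ as one leaf.

A *window* is now the word $\omega$, possibly with inserted tests that are pseudo-true at $0$. A word *runs* from $s$ to $t$ if it labels a path from $s$ to $t$ in $M$, where tests are evaluated by pseudo-truth and windows are admitted as loops at $0$. Let $R_n(\alpha)$ be the relation obtained by running the words of $L_n(\alpha)$. These relations decrease, and we put $R^\circ(\alpha)=\bigcap_{n\ge1}R_n(\alpha)$.

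**The target fails.** The word $a_{E_1}^{2n}\omega$ belongs to $L_n(T)$ and runs from $0$ to $0$.

**Lemma 3.** Suppose that the word of an $L_n$-execution runs from $s$ to $t$, and that some leaf $m_E$ has at most $k$ parallel ancestors. Then the marked leaves of its window can be replaced by unmarked words, and the window reordered, so that the result is an $L_n$-execution of the same program whose word runs from $s$ to $t$.

**The axioms hold.** A star-free program contains no block. In a program free of $\parallel$, Lemma 3 removes all windows. This gives (Base).

By induction on $\alpha$, a transition $\alpha\xrightarrow{\ell}\alpha'$ gives $\ell L_n(\alpha')\subseteq L_n(\alpha)$. Conversely, if $\ell w\in L_{n+1}(\alpha)$ and $\ell$ is not a mark, then $w\in L_n(\alpha')$ for some such transition. For blocks, both claims follow directly from the definitions. The other cases are standard, because a transition creates only sequential and parallel nodes and the constant $1$, none of which is a block.

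A word of $L_n(\alpha)$ that runs cannot begin with a mark, since its first mark is preceded by $a_{E_1}$. There are finitely many states and transitions, so (U) follows.

**The rules preserve pseudo-truth.** Given $\mathcal C$ and $\theta$, choose $n$ with $R_n(C\theta)=R^\circ(C\theta)$ for all $C\in\mathcal C$. Let $x\theta'$ be an ordinary program with trace set $L_n(x\theta)$. It is obtained by replacing each block with a regular expression. We also replace its tests by new variables recording their pseudo-truth.

The traces of $C\theta'$ then correspond to the $L_n$-executions of $C\theta$ in which no block rooted at a constructor of $C$ uses a marked leaf. Such a leaf would have at most $k$ parallel ancestors. Applying Lemma 3 repeatedly, we see that running the traces of $C\theta'$ gives exactly $R_n(C\theta)$.

Write $\omega=\omega_1\cdots\omega_g$. Obtain $M'$ from $M$ by adding a cycle
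$$0=z_0\xrightarrow{\omega_1}z_1\xrightarrow{\omega_2}\cdots\xrightarrow{\omega_g}z_g=0 .$$
Give each new state a copy of every transition leaving $0$, including the one labelled $\omega_1$. Let $\pi$ send the new states to $0$ and fix the others.

**Lemma 4.** A trace of $C\theta'$ labels a path in $M'$ from $s$ to a state in $\pi^{-1}(t)$ if and only if it runs from $\pi(s)$ to $t$.

So $M'$ is an explanation, and Lemma 1 finishes the proof. ∎

### 5.4 Proof of Theorem 3

In every setting, the traces of $(a^p)^*\parallel(a^p)^*$ have lengths divisible by $p$. So the target is true in $Z_p$.

**The pseudo-model.** A subterm occurrence is *live* if some execution invokes it. It is *critical* if it is live and has the form $\beta\parallel\gamma$ with $L(\beta)$ and $L(\gamma)$ infinite. Let $R^\circ(\alpha)$ be the universal relation if $\alpha$ has a critical occurrence, and $R(\alpha)$ otherwise. The target fails, and (Base) holds.

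A program with a trace is final or has a successor with a trace. A program has infinitely many traces exactly when one of its successors does. Induction using these facts shows that $\alpha$ has a critical occurrence exactly when some successor has one. If it does, both sides of (U) are universal. Otherwise (U) is the ordinary unfolding equation.

Call $\alpha$ *dense* if it has arbitrarily long traces with length in each residue class modulo $p$. A program with a live dense subterm is dense. Indeed, if one invocation is made long enough, the total length is its length plus a constant.

Call $\alpha$ *wild* if it is dense or has a critical occurrence. Then $R^\circ(\alpha)$ is universal for wild $\alpha$, and equals $R(\alpha)$ otherwise. A program is wild exactly when it is dense, or its root is critical, or a live immediate subterm is wild. Consequently, having the same traces and the same wildness is a congruence.

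**Marked programs.** Put $K=2(k+1)^k$, and take marks $\mathsf o_j,\mathsf r_j,\mathsf f_j$ for $1\le j\le K$. We define programs $P_j$ and *jump traces*.

- Under interleaving, $P_j=\mathsf o_j;\mathsf f_j$. A jump trace is one whose subsequence of marks has the factor
$$\Pi=\mathsf o_1\,(\mathsf o_2\mathsf f_1)(\mathsf o_3\mathsf f_2)\cdots(\mathsf o_K\mathsf f_{K-1})\,\mathsf f_K .$$
- In the synchronous settings, $P_j=(\mathsf o_j\oplus\mathsf r_j);\mathsf r_j^*;(\mathsf f_j\oplus\mathsf r_j)$. A letter is *legal* if it contains $\mathsf r_{j-1}$ whenever it contains $\mathsf o_j$ with $j>1$, and contains $\mathsf r_{j+1}$ whenever it contains $\mathsf f_j$ with $j<K$. A jump trace contains a mark and has only legal letters.

Let $P=P_1\cup\dots\cup P_K$. Given $\theta$, put $x\theta^0=x\theta\cup a^*$ if $x\theta$ is wild, and $x\theta^0=x\theta$ otherwise. Put
$$x\theta'=\begin{cases}x\theta^0&\text{if }L(x\theta)\subseteq\{\varepsilon\},\\ x\theta^0;P^*&\text{if }L(x\theta)\text{ is infinite},\\ x\theta^0;(1\cup P)&\text{otherwise.}\end{cases}$$
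The traces of $C\theta'$ without marks are exactly the traces of $C\theta^0$.

**Lemma 5.** Let $C$ have width at most $k$.

(a) If $C\theta$ is not wild, then $L(C\theta^0)=L(C\theta)$ and $C\theta'$ has no jump trace.

(b) If $C\theta$ is wild, then $C\theta^0$ is dense or $C\theta'$ has a jump trace.

**The rules preserve pseudo-truth.** By Lemma 5, the set $L(C\theta')$ determines whether $C\theta$ is wild. The two sides of a law have the same traces under every instantiation. Their $\theta$-instances are therefore congruent, and (Rew) preserves pseudo-truth.

In the synchronous settings, obtain $M'$ from $Z_p$ by giving legal letters with marks the universal relation, and illegal letters the empty relation. By Lemma 5 this is an explanation.

For interleaving, write $\Pi=\Pi_1\cdots\Pi_{2K}$. Let $M'$ have the states $(z,i)$ with $z\in\mathbb Z/p\mathbb Z$ and $0\le i<2K$, and let $\pi(z,i)=z$. Its transitions are as follows.

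- An unmarked letter leads from $(z,i)$ to $(z+1,i)$.
- Every mark leads from $(z,i)$ to $(z,0)$, and $\Pi_1$ also leads to $(z,1)$.
- For $1\le i<2K-1$, the mark $\Pi_{i+1}$ also leads from $(z,i)$ to $(z,i+1)$.
- The mark $\Pi_{2K}$ also leads from $(z,2K-1)$ to every $(z',0)$.

A jump trace can reach every residue from every state. Conversely, if a path uses the last clause, its marks either have the factor $\Pi$ or begin with a proper nonempty suffix of $\Pi$. Every such suffix contains some $\mathsf f_j$ without $\mathsf o_j$, so the second case is impossible for a trace of $C\theta'$.

A path that avoids the last clause adds to $z$ the length of a trace of $C\theta^0$. Lemma 5 again gives an explanation, and Lemma 1 finishes the proof. ∎

## 6 Related Work

The question comes from [22]. Its successor [23] proves completeness of cyclic reasoning under conditions on loops. Gesell and Schneider [9] and Zhang [21] obtain calculi for synchronous programs by transforming them first. Acclavio, Montesi and Peressotti [2] extend PDL with an operational axiom in the spirit of (Step) and study a non-wellfounded calculus. Docherty and Rowe [7] give a cyclic calculus for ordinary PDL.

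PDL with interleaving is due to Abrahamson [1]. Mayer and Stockmeyer [13] determined its complexity, and Nishimura [16] gave a Gentzen-type axiomatization of PDL with shuffle. Our results restrict the form that a complete calculus can take. We know of no earlier result that excludes all finite sets of structural rules for these logics.

Negative results are known for *equational* reasoning. Redko [19] and Conway [6] showed that regular expressions have no finite equational basis, and we borrow their use of large prime periods. Ésik and Bertol [8] proved that the laws of shuffle have no finite basis. Moller [15] and Aceto et al. [3] study the corresponding question for process equivalences. These results do not cover modal rules with premises. For example, PDL is finitely axiomatizable despite Redko's theorem.

The closest earlier construction is that of Wagemaker et al. [20]. They refute the completeness of Prisacariu's axioms for synchronous Kleene algebra [18] by giving an exceptional value to products of two infinite languages. The pseudo-model of Section 5.4 uses the same idea. What we add is the construction of explanations, which defeats every rule and law of bounded width at once. Splitting actions into beginnings and ends in order to observe concurrency is also an established device (cf. [10]).

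Clarke's impossibility theorems for Hoare logic [5] rest on undecidability over finite domains, which does not occur here. Berardi and Tatsuta [4] separate cyclic proofs from one particular induction calculus, for first-order inductive definitions.

## 7 Some Discussions & Future Work

For sequential regular programs, one induction rule suffices for completeness, and cyclic proofs are optional. In the parallel logics studied here, no finite stock of structural rules can take their place. This supports the design of $DL_p$ by a lower bound.

The theorems concern propositional rules that are sound for every interpretation of an infinite supply of actions. They do not cover rules tied to one data domain, freshness conditions, extra program operators, or extra judgments such as rely/guarantee specifications. Nor do they cover fixed-point rules between program equations, which give a complete system in [20]. In particular, we make no claim about full Esterel with local signals and preemption.

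Two cases within our framework remain unproved: interleaving with tests and (Rew) together, and the variants of synchrony with tests. It would also be useful to know which auxiliary operators or judgments make a finite structural calculus possible.

## References

1. K. Abrahamson. *Decidability and Expressiveness of Logics of Processes.* PhD thesis, University of Washington, 1980.
2. M. Acclavio, F. Montesi, M. Peressotti. On propositional dynamic logic and concurrency. arXiv:2403.18508.
3. L. Aceto, V. Castiglioni, A. Ingólfsdóttir, B. Luttik, M. R. Pedersen. On the axiomatisability of parallel composition. arXiv:2102.11166.
4. S. Berardi, M. Tatsuta. Classical system of Martin-Löf's inductive definitions is not equivalent to cyclic proofs. *Log. Methods Comput. Sci.* 15(3), 2019.
5. E. M. Clarke. Programming language constructs for which it is impossible to obtain good Hoare axiom systems. *J. ACM* 26(1), 1979.
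6. J. H. Conway. *Regular Algebra and Finite Machines.* Chapman and Hall, 1971.
7. S. Docherty, R. N. S. Rowe. A non-wellfounded, labelled proof system for propositional dynamic logic. TABLEAUX 2019.
8. Z. Ésik, M. Bertol. Nonfinite axiomatizability of the equational theory of shuffle. ICALP 1995.
9. M. Gesell, K. Schneider. A Hoare calculus for the verification of synchronous languages. PLPV 2012.
10. J. L. Gischer. The equational theory of pomsets. *Theoret. Comput. Sci.* 61, 1988.
11. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic.* MIT Press, 2000.
12. D. Harel, R. Sherman. Propositional dynamic logic of flowcharts. *Inform. and Control* 64, 1985.
13. A. J. Mayer, L. J. Stockmeyer. The complexity of PDL with interleaving. *Theoret. Comput. Sci.* 161, 1996.
14. R. Milner. Calculi for synchrony and asynchrony. *Theoret. Comput. Sci.* 25, 1983.
15. F. Moller. The importance of the left merge operator in process algebras. ICALP 1990.
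16. H. Nishimura. Propositional dynamic logic for concurrent programs. *Publ. Res. Inst. Math. Sci.* 18, 233–250, 1982.
17. S. Owicki, D. Gries. An axiomatic proof technique for parallel programs I. *Acta Inform.* 6, 1976.
18. C. Prisacariu. Synchronous Kleene algebra. *J. Log. Algebr. Program.* 79, 2010.
19. V. N. Redko. On defining relations for the algebra of regular events. *Ukrain. Mat. Zh.* 16, 1964.
20. J. Wagemaker, M. Bonsangue, T. Kappé, J. Rot, A. Silva. Completeness and incompleteness of synchronous Kleene algebra. arXiv:1905.08554.
21. Y. Zhang. A dynamic logic for verification of synchronous models based on theorem proving. arXiv:2104.03681.
22. Y. Zhang. Parameterized dynamic logic — towards a cyclic logical framework for general program specification and verification. arXiv:2404.18098.
23. Y. Zhang. On a parameterized theory of dynamic logic for operationally-based programs. arXiv:2602.09307.

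## A Other Propositions and Proofs

### Proof of Proposition 1

Soundness follows from the description of traces by transitions. For completeness we use the theorem that the usual axioms and rules of PDL derive every valid formula without $\parallel$ [11]. Letters are treated as atomic programs. Since that system is schematic, it also derives all results of substituting formulas for variables in such formulas.

Put $\psi_\beta=[U_\beta]\phi$. The premises of (Cyc) are substitution instances of valid PDL formulas. So we derive $[U_\alpha]\phi\to[\alpha]\phi$.

For the converse, let $\Sigma$ be the union of the labels in the automaton of $\alpha$. Let $\Xi$ be the conjunction of the premises of (Cyc) for $\psi_\beta=[\beta]\phi$. By (Step) and necessitation we derive $[\Sigma^*]\Xi$. The formula
$$[\Sigma^*]\Xi\to(\psi_\alpha\to[U_\alpha]\phi)$$
is a substitution instance of a valid PDL formula. Hence $[\alpha]\phi\leftrightarrow[U_\alpha]\phi$ is derivable.

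The tests of $U_\alpha$ are tests of $\alpha$. By induction, every formula is therefore provably equivalent to one without $\parallel$. ∎

### Proof of Lemma 2

For each $i$, fix an $L_{n+2S}$-execution of $C_i\theta$ that produces $w_i$. Cut it off at the invocations of program metavariables. Its nonempty leaves are then *visible* letters, written in $C_i$, and *hidden* words, each belonging to some $L_{n+2S}(x\theta)$. We remove all slips from these trees.

Call the words $a^m$ and $b^{m+N}$ of a slip its *rows*. No $c$ precedes a row in the word of its operand. So at any lower parallel node through which a symbol of the row passes, the other operand produces $\varepsilon$. The output of the slip consists of $c$'s, and thus lies in the tail at every higher parallel node. We can therefore alter the rows without disturbing any other match or slip.

**Case 1: some row has $S$ consecutive visible letters.** Suppose that two of them come from the same letter occurrence in $C_i$. At either one, the remaining work of the operand consists of the right operands of enclosing sequences and further iterations of enclosing stars. The parallel siblings contribute nothing. The possible continuations thus depend only on the occurrence. By exchanging continuations, we can delete or repeat the factor from one of the two letters to the other.

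Divide the $S$ letters into $kN$ groups of $k+1$ consecutive letters. Each group contains such a pair at distance at most $k$. Some distance $e$ occurs in at least $N$ groups, and $e$ divides $N$. In the $a$-row, repeat $N/e$ of these factors. In the $b$-row, delete $N/e$ of them. The rows now have equal length, so the slip becomes a sequence of matches. The output is unchanged up to $\approx$. We treat all slips of this kind first.

**Case 2: neither row has $S$ consecutive visible letters.** Each row has the form
$$g_0X_1g_1\cdots X_tg_t\qquad(t\ge1).$$
The *pieces* $X_j$ are the nonempty contributions of hidden leaves, and the $g_j$ are visible words shorter than $S$. Replace every piece by a nonempty word of singleton marks, using each mark only once. Choose the lengths so that:

1. the two rows have equal length;
2. from the first marked instant to the last, any two consecutive instants lie in a common piece.

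Such lengths exist. Take a large common length $\Lambda$, and give the inner pieces length one. Stretch the first and last pieces so that the part between them lies near $\Lambda/3$ in one row and near $2\Lambda/3$ in the other. If a row has only one piece, stretch that piece to fill the available space.

The *window* of this slip is the letterwise sum of the rows from the first marked instant to the last. Fewer than $S$ instants remain at each end, and they carry $c$. Restoring the original pieces therefore turns the two rows of the window into
$$a^{m'}\ \text{ and }\ b^{m'+N},\qquad m'\ge m-2S\ge n.\tag{1}$$

After all slips are treated, the trees are ordinary synchronous executions. Let $x\theta'$ be the finite union of the words now labelling invocations of $x$, or $0$ if there are none. This proves (a). Restoring the pieces in any trace of $x\theta'$ gives a word of $L_n(x\theta)$.

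For (b), take an execution of $D\theta'$, cut off in the same way. Suppose that a window letter occurs at time $t$ and is not the last letter of its window. By condition 2, it contains a mark whose piece continues. The leaf supplying that mark supplies the next mark at time $t+1$. That mark belongs to just one window letter, namely the next one. The same argument works backwards. Thus window letters occur only in whole windows.

Each window letter has exactly two actions, at least one of which is a mark. Marks occur in leaves only as singletons, and no letter is empty. Hence exactly two leaves are active at each instant of a window. Their lowest common ancestor is a parallel node.

We claim that this node is the same throughout the window. Let a leaf $\lambda$ supply the same piece at times $t$ and $t+1$, and let $\nu$ be the node for time $t+1$. The two operands of $\nu$ start together. The operand not containing $\lambda$ has therefore started by time $t$, and it is still running at $t+1$. So it contains the other active leaf at time $t$, which proves the claim. It also shows that each operand of $\nu$ supplies the same row throughout.

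At every other parallel node, these symbols lie in the tail. Now restore all pieces. By (1), each window becomes a slip at its node $\nu$. Outside the windows, two simultaneously active operands must produce $c$, and so form a match. We obtain an $L_n$-execution of $D\theta$. Its word is the given trace with each window replaced by a nonempty run of $c$'s. ∎

### Proof of Lemma 3

The marks of each window come from exactly one leaf $m_E$ for each edge $E$. This follows by induction over the successive windows: a window starts one leaf for each edge, and no earlier leaf is unfinished. Fix the window in the statement and identify its marked leaves with the edges of $G$. By the order of the rounds,
$$E\text{ precedes }F\quad\Longrightarrow\quad \mathrm{head}(E)\le\mathrm{tail}(F).\tag{2}$$

**Some pair $E\lhd F$ is concurrent.** Suppose otherwise. By (2), $E$ then precedes $F$ whenever $E\lhd F$. Let $H$ be one of the copies of $G_j$, $j\ge1$, in the construction of $G$. The lowest common ancestor of its edges divides them into two nonempty sets $X$ and $Y$.

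Suppose this ancestor is sequential, with $X$ first, and let $v$ be the largest head in $X$. By (2), every tail in $Y$ is at least $v$. So $v$ lies strictly between the source and the sink of $H$, and no edge of $H$ passes over it. Both branches of $H$ must then contain $v$, which is impossible.

The ancestor is therefore parallel, and edges related by $\lhd$ lie on the same side of it. Each branch of $H$ is connected under $\lhd$, through its middle vertex. So $X$ and $Y$ are the two branches. In particular, the ancestor for any copy of $G_{j-1}$ in $H$ lies strictly lower. Every edge lies in nested copies of $G_1,\dots,G_{k+1}$, and thus has at least $k+1$ parallel ancestors. This contradicts the hypothesis.

**Replacing the window.** Fix a concurrent pair $E\lhd F$. Let $e$ be the last mark of $E$ and $f$ the first mark of $F$. They lie in the last round of one phase and the first round of the next. Take $e$ together with the symbols between $e$ and $f$ whose leaves are preceded by $E$. Move them, in order, to just after $f$. This respects precedence, since $E$ does not precede $F$.

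The *span* of an edge extends from its first mark to its last. The spans of $E$ and $F$ now share a gap of the word. The spans of any two neighbours still share a gap, at the middle round of their common phase.

Choose a path $Z=X_0,X_1,\dots,X_r=F$ in the neighbour graph. For each $i<r$, insert $a_{X_i}a_{X_{i+1}}$ in a gap shared by those two spans. Insert $a_Fa_Ea_E$ in a gap shared by the spans of $E$ and $F$. Then delete the marks of the window, and assign each inserted $a_X$ to the leaf of $X$.

Every new letter lies in the old span of its leaf, so precedence is respected. The edge $Z$ receives an odd number of letters and every other edge an even number. Each affected block therefore produces one of its ordinary traces.

Every inserted word labels a path from $0$ to $0$ in $M$. For $a_Fa_Ea_E$ this path is $0,\hat F,\hat F,0$. All tests in the window are consequently still evaluated at $0$, and the whole word runs from $s$ to $t$. ∎

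### Proof of Lemma 4

A word that runs from $\pi(s)$ to $t$ lifts to a path from $s$, because each new state has all the transitions of $0$.

Conversely, take a path in $M'$ labelled by a trace of $C\theta'$. Its marks form a shuffle of complete words $m_E$. In particular, all marks of one edge occur equally often.

Divide the marks into maximal *segments* $\omega_i\omega_{i+1}\cdots\omega_j$ read along the new cycle with only tests in between. Every segment begins with $\omega_1$, except possibly the first one if the path starts at a new state.

Suppose that the first segment begins with $\omega_i$, where $i>1$. This is the first mark of the trace, so it begins some $m_E$. There is an edge $F$ that is active in the first phase of $E$ and whose first mark comes before $\omega_i$ in $\omega$. Take $F=E_1$ if $E$ leaves the source, and otherwise take an edge passing over the tail of $E$.

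The first segment cannot contain the mark of $F$ in the middle round of that phase, because no copy of $m_F$ has begun. So this segment contains the first mark of $E$ but not its last. Every later segment that contains the last mark of $E$ also contains its first. The two marks then occur unequally often, a contradiction.

Hence all segments are prefixes of $\omega$, and the number of occurrences of $\omega_j$ is nonincreasing in $j$. This number is constant on the marks of each edge, and therefore on its span. The spans of neighbours overlap and the neighbour graph is connected. So the number is constant on all of $\omega$. Every segment is thus a whole window, and the word runs as required. ∎

### Proof of Lemma 5

The instantiations $\theta,\theta^0,\theta'$ agree on which metavariables have a trace. They therefore make the same occurrences in $C$ live. Call an invocation of some $P_j$ a *piece* of kind $j$, and treat pieces as leaves.

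**(a)** No live metavariable is wild under $\theta$, since otherwise $C\theta$ would be wild. Hence $L(C\theta^0)=L(C\theta)$.

A *chain* is a sequence of distinct pieces in which consecutive pieces are concurrent. An execution of a jump trace contains a chain of length $K$. Under interleaving, take the pieces opened within $\Pi$. Each is still open when the next begins. In the synchronous settings, legality of the first letters leads from any piece down to one of kind $1$. Legality of the last letters then gives successively overlapping pieces of kinds $1,\dots,K$.

We now bound the length of chains in an execution of $C\theta'$. Within one invocation of a metavariable, pieces are sequential, so chains have length at most one. At a sequential node, a chain stays in one operand.

At a parallel node of $C$, one operand $D$ has $L(D\theta)$ finite, because the node is not critical. A metavariable occurrence that supplies a piece within $D$ has a nonempty trace under $\theta$. It therefore lies under no star of $D$ and has finitely many traces under $\theta$. So it supplies just one piece, and this invocation of $D$ supplies at most $k$.

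Deleting those pieces from a chain leaves at most $k+1$ chains in the other operand. If $f$ bounds the chains there, then $k+(k+1)f$ bounds them at the node. Thus $f+1$ grows by a factor of at most $k+1$ at each parallel node. Every chain has length at most $2(k+1)^k-1<K$, so there is no jump trace.

**(b)** If $C\theta$ is dense, so is $C\theta^0$. The same holds if a live metavariable is wild, because its value under $\theta^0$ includes $a^*$. Otherwise some subschema $D_1\parallel D_2$ of $C$ is critical under $\theta$.

Each $L(D_i\theta)$ is infinite. So $D_i$ has a live metavariable with infinitely many traces, or a live star whose body has a nonempty trace. Suppose that such a body has no live metavariable with a nonempty trace. Then it has a nonempty trace of length at most $k$, obtained by unrolling each inner star at most once. Since $k<p$, the star is dense, and so is $C\theta$.

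We may therefore assume that each $D_i\theta'$ has an execution with $K/2$ places for optional pieces, each place preceding the next. Extend these to an execution of $C\theta'$, and omit all other pieces. Put the odd kinds, in increasing order, on one side and the even kinds on the other.

Under interleaving, the marks of the two sides are the two projections of $\Pi$. They can be interleaved to form $\Pi$, which gives a jump trace.

In the synchronous settings, give the odd kinds to a side whose first place begins no later than that of the other. Let $\Delta$ be the number of unmarked letter leaves in the execution, and put $W=\Delta+2$. Choose the lengths of the pieces successively so that piece $j$ ends at instant $(j+1)W$.

Pieces $1$ and $2$ begin by instant $\Delta+1$. For $j\ge3$, piece $j$ begins after piece $j-2$ ends, and at most $\Delta+1$ instants later. So it begins strictly between $(j-1)W$ and $jW$. The required lengths are therefore at least two, and are available in $P_j$.

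Each piece $j>1$ begins while piece $j-1$ is running, and each piece $j<K$ ends while piece $j+1$ is running. All letters are legal, so this is a jump trace. ∎
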